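# A Square-Root Law for Learning over Weakly-Connected Networks of Known Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a strongly-connected network of known topology, each of $N$ agents can reduce its error in estimating a common scalar Gaussian mean by a factor of order $N$ while broadcasting $O(\log N)$ bits. This paper shows that weak connectivity can destroy this linear gain, whatever the strategy. For all $n$ and $B$ there is an acyclic graph on which every strategy with $B$ bits per agent leaves some agent that has at least $n$ agents upstream with a gain of only $O(B\sqrt n\log^2 n)$. The strategy may be nonlinear, randomized, and designed with full knowledge of the graph. That graph is exponentially large in $n$, but $O(n\log n)$ agents suffice if each agent knows the whole graph upstream of it and nothing downstream. In these graphs, only agents without incoming links can reach another agent along several paths. On every acyclic graph with this property, a gain of order $\sqrt n$ is attainable with $O(\log n)$ bits. The exponent $1/2$ is therefore exact for this class when messages have polylogarithmic length.

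**Index Terms.** Weakly-connected graphs, distributed estimation, cooperation gain, double counting, communication constraints, Fisher information.

## I. Introduction

This work studies how much an agent can gain from the data of the agents that are able to reach it. We consider the most basic learning problem, in which all agents observe a common scalar in independent Gaussian noise. The *cooperation gain* of an agent is the factor by which cooperation lowers its mean-square error. Over strongly-connected networks, diffusion strategies with suitable weights give each of the $N$ agents a gain of order $N$ [2], [3]. A corresponding linear speed-up is known for nonconvex stochastic optimization [4].

Ying and Sayed [1] showed that the behavior of diffusion changes when information flows in one direction only. The limit point and the steady-state error of a receiving agent are then dictated by the sending sub-networks, and the data of the receiving agents drop out to first order. Their analysis concerns one algorithm, so it leaves open whether weak connectivity is itself an obstacle. One might hope that a better strategy, designed for the given graph, would give every agent a gain proportional to the number of agents upstream of it.

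We show that this is impossible with short messages. If each agent broadcasts $B$ bits, the gain that can be guaranteed to all agents with at least $n$ agents upstream is $O(B\sqrt n\log^2n)$ (Theorem 1). The bound holds on one fixed, exponentially large graph that is known to everyone. It also holds on networks of $O(n\log n)$ agents when each agent knows its entire upstream graph, which is all that it could learn from the network. A linear gain thus requires $\Omega(\sqrt n/\log^2 n)$ bits per agent in the worst case, whereas logarithmically many suffice under strong connectivity. We match the exponent $1/2$ on a class of graphs that contains these examples (Theorem 2). We also show that the loss persists in steady state when the parameter is redrawn periodically (Theorem 3).

The cause is double counting. Two neighbors of an agent may have heard some of the same sources, and neither can tailor its message to the overlap. Seen through two short messages, a shift in the sources heard by only one neighbor is almost the same as a shift in the sources heard by both. We place overlaps at every scale of a binary tree and apply this fact repeatedly. The information in $n$ sources is thereby reduced to that in about $B\sqrt n$ of them, up to logarithmic factors.

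The closest earlier works concern social learning over known acyclic graphs. Eyster and Rabin [5] explain why shared predecessors must be subtracted out. Stolarczyk *et al.* [6] characterize when feedforward networks lose information, and Dasaratha and He [7] show that shared predecessors can cause an almost total loss. In these works each agent announces its own best estimate or action, whereas our bound covers every way of forming the messages.

Other lower bounds concern the computation of a prescribed function. Examples are exact sums at several terminals [8], functions over noisy channels [9], and counts in directed networks of unknown topology [10]. An estimator need not compute any particular function, since any large and nearly uniform average will do. Bounds for Gaussian estimation with a fusion center or a shared blackboard [11] involve no double counting. The recent limit in [12] for decentralized decisions is caused by delays and places no constraint on the messages.

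Our proof borrows several tools: extrinsic estimates over an erasure channel [13], the entropy proof of Chang's inequality [14], the level-two inequality for Boolean functions [15], and the van Trees inequality [16].

*Notation.* We write $[P]=\{1,\dots,P\}$, $\log$ for the base-two logarithm, and $\|X\|=(\mathbb E X^2)^{1/2}$ for a random variable $X$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

## II. Strongly-Connected Networks

We first fix the model and recall what is possible under strong connectivity.

### A. Data and Strategies

A network is a finite directed graph. Agent $k$ *listens* to agent $\ell$ if there is a link from $\ell$ to $k$. We say that $\ell$ is *upstream* of $k$ if $\ell=k$ or a directed path leads from $\ell$ to $k$. The number of agents upstream of $k$ is denoted by $n_k$.

During a window of $T$ instants, agent $k$ observes $d_k(i)=w^o+v_k(i)$, where the noise variables are independent $\mathcal N(0,\sigma^2)$. Its sample mean, multiplied by $\sqrt T/\sigma$, is

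$$y_k=\theta+g_k,\tag{1}$$

where $\theta=\sqrt T w^o/\sigma$ and the $g_k$ are independent standard Gaussian variables. The deviations of the samples from their means are independent of the $g_k$, and their law does not involve $\theta$. We collect these deviations, together with all random choices of the strategy, in a variable $\omega$ that every agent may see. We assume $|\theta|\le1$. Restricting the range in this way only strengthens an impossibility result.

In a *$B$-bit strategy*, each agent repeatedly broadcasts a message to its listeners. The message is an arbitrary measurable function of $y_k$, $\omega$, and the messages received so far. The only constraint is that the *transcript* $Y_k$, which comprises everything that agent $k$ broadcasts and its timing, takes at most $2^B$ values. Agent $k$ finally forms an estimate $\hat\theta_k$ from $y_k$, $\omega$, and the transcripts it has received. Unless stated otherwise, all these rules may depend on the entire graph.

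### B. Mean-Square-Error Performance

The mean-square deviation and the cooperation gain of agent $k$ are

$$\mathrm{MSD}_k=\sup_{|\theta|\le1}\mathbb E(\hat\theta_k-\theta)^2,\qquad G_k=\frac1{\mathrm{MSD}_k}.\tag{2}$$

The estimate $y_k$ has gain one, and the average of all upstream observations has gain $n_k$.

Quantization costs little. For an integer $n\ge2$, let $q_n(y)$ be obtained by clipping $y$ to $[-n,n]$ and rounding to the nearest multiple of $1/n$. Then $q_n(y_k)$ has mean-square error at most $2$. Its bias is at most $1/n$, because $(|g|-a)_+\le g^2/(4a)$ for $a>0$. Hence the average of $c$ quantized observations from distinct agents, rounded once more, has mean-square error at most

$$\frac4c+\frac3{n^2}\le\frac7{\min\{c,n\}}.\tag{3}$$

A sum of at most $n$ quantized observations can be written exactly with $O(\log n)$ bits. The following benchmark is standard.

**Lemma 1 (Linear gain).** *On every strongly-connected network with $N\ge2$ agents, some $O(\log N)$-bit strategy attains $G_k\ge N/7$ for all $k$.*

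*Proof.* Choose a root, a spanning tree directed toward it, and a spanning tree directed away from it. Accumulate the sum of the $q_N(y_k)$ along the first tree, and distribute the rounded average along the second. Then apply (3). ∎

## III. Weakly-Connected Networks

### A. Network Model

We consider acyclic networks. These are weakly-connected networks in the sense of [1] in which every sub-network is a single agent. An agent is a *sending* agent if it listens to nobody, and a *receiving* agent otherwise.

Let $\mathcal T$ be the class of acyclic networks in which any two receiving agents are joined by at most one directed path. In such a network, only the data of sending agents can arrive along several routes. The class contains all acyclic networks whose paths have at most two links.

We also consider strategies that no central designer has configured. Give the agents distinct identifiers. A strategy is *upstream-informed* if the rules of each agent are determined by the subgraph upstream of it, including the identifiers. Such a strategy is defined on all networks at once.

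### B. Performance Limits

**Theorem 1 (Limit on the cooperation gain).** *For all integers $n\ge2$ and $B\ge1$, the following statements hold.*

*(a) There is a network in $\mathcal T$ on which every $B$-bit strategy leaves some agent $k$ with $n_k\ge n$ and*

$$G_k\le C\,B\sqrt n\,\log^2 n.\tag{4}$$

*(b) For every upstream-informed $B$-bit strategy, there is a network in $\mathcal T$ with at most $Cn\log n$ agents in which some agent $k$ with $n_k\ge n$ satisfies (4).*

The proof is given in Section IV. Any *single* agent can be given a gain of $n_k/7$ with $O(\log n_k)$ bits, by summing along a tree directed toward it. Part (a) therefore does not come from a narrow cut. It comes from the need to serve many agents with the same messages.

**Theorem 2 (Attainable gain).** *For every $n\ge2$ there is an upstream-informed $O(\log n)$-bit strategy that, on every network in $\mathcal T$, attains $G_k\ge\sqrt n/7$ for all agents with $n_k\ge n$.*

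*Proof.* Each agent speaks once, after all the agents it listens to. A sending agent broadcasts $q_n(y_k)$. A receiving agent that hears a value marked *final* adopts one such value and repeats it. Otherwise it forms two pairs, each consisting of a count and a sum of quantized observations.

The first pair covers all receiving agents upstream of it. It is obtained by adding the agent's own observation to the first pairs it hears. These cover disjoint sets of agents, because the network is in $\mathcal T$.

For the second pair, call the agent together with the sending agents it listens to its *local set*. The agent compares the pair of its local set with the second pairs it hears, and keeps one with the largest count.

If either count is at least $\sqrt n$, the agent adopts the corresponding rounded average and broadcasts it as final. Otherwise it broadcasts both pairs. Every message has $O(\log n)$ bits, and by (3) a final value has mean-square error at most $7/\sqrt n$.

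Suppose that a receiving agent $k$ has no final value. Then no agent upstream of it has one. Consequently, fewer than $\sqrt n$ receiving agents are upstream of $k$, and each has a local set with fewer than $\sqrt n$ members. These sets cover all agents upstream of $k$, so $n_k<n$. ∎

Let $\Gamma(n,B)$ be the largest gain that can be guaranteed, on every network in $\mathcal T$, to all agents with $n_k\ge n$, using a $B$-bit strategy designed for that network. For $B\ge C\log n$, the two theorems give

$$\frac{\sqrt n}{7}\le\Gamma(n,B)\le C\,B\sqrt n\,\log^2n.\tag{5}$$

If in addition $B=n^{o(1)}$, then $\Gamma(n,B)=n^{1/2+o(1)}$.

## IV. Information Loss from Overlapping Sources

### A. Two Agents with a Random Overlap

Let $\mathcal J$ be a finite set, and let $S\subseteq\mathcal J$ contain each element independently with probability $1/2$. Let $F_1,F_2$ be random maps on $\mathbb R^{\mathcal J}$, each taking at most $2^B$ values. We assume that *each map, considered alone, is independent of $S$*. The pair $(F_1,F_2)$ may depend on $S$, and may even determine it.

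Given $(S,F_1,F_2)$, let $g_1,g_2\in\mathbb R^{\mathcal J}$ be standard Gaussian vectors that agree on $S$ and are otherwise independent. Set $Y_u=F_u(g_u)$ for $u=1,2$, and

$$D=\sum_{j\notin S}(g_{1j}+g_{2j})-\sum_{j\in S}g_{1j}.\tag{6}$$

Thus $D$ is the total noise of the sources heard once, minus that of the sources heard twice. Its variance is of order $|\mathcal J|$. The next result says that little of this variance is visible in the messages, even to an observer who knows the overlap.

**Lemma 2 (Exchange of sources).** *Under these assumptions,*

$$\big\|\mathbb E[D\mid S,F_1,F_2,Y_1,Y_2]\big\|^2\le C\,B^2\log(2+|\mathcal J|).\tag{7}$$

*Proof.* See Appendices A and B. ∎

### B. A Network with Overlaps at Every Scale

Let $m=2^h$ be the largest power of two that does not exceed $\max\{1,\sqrt n/B\}$, and set

$$p=\lceil16n/m\rceil,\qquad P=(h+1)p,\qquad L=4Pm^2.\tag{8}$$

These choices give

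$$16\le p\le33B\sqrt n,\qquad (m-1)B^2\le B\sqrt n,\qquad h+\log P\le C\log n.\tag{9}$$

The network $\mathcal U$ has the following agents.

- There is a sending agent $(j,\ell)$ for each *port* $j\in[P]$ and each *label* $\ell\in[L]$.
- For each *word* $a\in[L]^P$, there is an agent of height $0$ that listens to $(j,a_j)$ for all $j\in[P]$.
- For $1\le r\le h$ and each sequence of $2^r$ distinct words, there is an agent of height $r$. It listens to the two agents named by the two halves of its sequence.

The words in a sequence are distinct, so the receiving agents upstream of any agent form a tree. Hence $\mathcal U\in\mathcal T$.

We now select an agent of height $h$ at random. Take a complete binary tree with $m$ leaves, where the leaves have height $0$. Give each port $j$ an independent *range* $\rho_j$, uniform on $\{0,\dots,h\}$. For each port $j$ and each vertex $v$ of height $\rho_j$, create a *slot* $(j,v)$ with an independent uniform label in $[L]$.

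Every leaf in the subtree of $v$ listens to the slot $(j,v)$ and takes its label as the $j$-th letter of its word. A slot of range $r$ is thus heard by a block of $2^r$ leaves. Each vertex is named by the sequence of words in its subtree.

Let $\mathcal E$ be the event that different slots of the same port have different labels and that at least $p/2$ ports have range $0$. The union bound and Chebyshev's inequality give

$$\mathbb P(\mathcal E)\ge1-\frac{Pm^2}{2L}-\frac4p\ge\frac12.\tag{10}$$

On $\mathcal E$, the words of the leaves are distinct, so the root is an agent of $\mathcal U$. The agents upstream of it correspond exactly to the vertices and the slots, and there are at least $mp/2\ge n$ of them.

Fix a $B$-bit strategy on $\mathcal U$. We run it on the random tree for every outcome of the ranges and labels, whether or not $\mathcal E$ holds. Each slot and each vertex receives its own independent observation of the form (1). A slot of port $j$ with label $\ell$ follows the rules of agent $(j,\ell)$. A vertex follows the rules of the agent that bears its name, or sends a constant if its words are not distinct. On $\mathcal E$, this reproduces the actual operation of $\mathcal U$ upstream of the root.

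Apart from the bit constraint, we use only the following property.

**(R)** The rules of a slot are determined by its port and label. The rules of a vertex are determined by its position in the tree and the words in its subtree.

### C. Fisher Information at the Root

Fix $\omega$ and $\theta$. Let $\mathcal O$ consist of the ranges, the labels, the observation of the root, and the transcripts that the root receives. Let $\mathcal I(\theta)$ be the Fisher information about $\theta$ in these data, for given ranges and labels.

The transcripts are finite-valued functions of Gaussian variables. The likelihood is therefore smooth in $\theta$, and it may be differentiated under the integral sign. It follows that the score is the conditional expectation, given $\mathcal O$, of the sum of all noise variables.

Let $W$ be the sum of the noise variables of the $2m-1$ vertices. Let $Z_r$ be the sum of the noise variables of the slots of range $r$. Averaging over ranges and labels, we obtain

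$$\mathbb E\,\mathcal I(\theta)=\Big\|\mathbb E\Big[W+\sum_{r=0}^hZ_r\;\Big|\;\mathcal O\Big]\Big\|^2.\tag{11}$$

**Lemma 3 (Information bound).** *For any $B$-bit rules that satisfy (R), and for all $\omega$ and $\theta$,*

$$\mathbb E\,\mathcal I(\theta)\le C\Big[(h+1)^2p+m+(m-1)B^2\log P\Big]\le C\,B\sqrt n\,\log^2n.\tag{12}$$

*Proof.* Fix $r<h$. For a vertex $w$ of height $r+1$, let $D_w$ be the total noise of the range-$r$ slots attached to its two children, minus the total noise of the range-$(r+1)$ slots attached to $w$. Then

$$Z_r-Z_{r+1}=\sum_wD_w,\tag{13}$$

where the sum has $2^{h-r-1}$ terms.

Let $\mathcal A$ be the $\sigma$-field generated by the ranges, the labels, and all noise variables except those of slots with range $r$ or $r+1$. Let $\mathcal F$ be generated by $\mathcal A$ and the transcripts of all vertices of height $r$. A vertex of positive height listens only to its children, so $\mathcal O$ is $\mathcal F$-measurable.

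Given $\mathcal A$, the variable $D_w$ and the transcripts of the children of $w$ depend only on the noise variables that appear in $D_w$. These sets of variables are disjoint for different $w$. Hence the variables $\mathbb E[D_w\mid\mathcal F]$ are conditionally independent given $\mathcal A$ and have conditional mean zero. In particular, they are orthogonal.

We bound each of them by Lemma 2. Condition on the set $\mathcal J=\{j:\rho_j\in\{r,r+1\}\}$ and on the ranges of the ports outside it. The set $S=\{j:\rho_j=r+1\}$ is then a uniformly random subset of $\mathcal J$.

Number the children of $w$ by $u=1,2$. At each port $j\in\mathcal J$, all leaves under child $u$ listen to one and the same slot, whose noise we call $g_{uj}$. The two children have the same slot if $j\in S$ and different slots otherwise. Therefore $D_w$ has the form (6).

Write the transcript of child $u$ as $Y_u=F_u(g_u)$, absorbing all labels and all other noise variables into $F_u$. By (R), this map is determined by the labels heard under $u$ and by the other noise variables upstream of $u$. The labels heard under $u$ at the ports in $\mathcal J$ are independent and uniform, whatever $S$ is. The remaining ingredients do not involve $S$. Thus each $F_u$, considered alone, is independent of $S$.

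Moreover, $S,F_1,F_2$ are $\mathcal A$-measurable, and the law of $(g_1,g_2)$ given $\mathcal A$ is the one in Lemma 2. Hence $\mathbb E[D_w\mid\mathcal F]$ is the conditional expectation that appears in (7). Orthogonality and Jensen's inequality now yield

$$\big\|\mathbb E[Z_r-Z_{r+1}\mid\mathcal O]\big\|^2\le C\,2^{h-r-1}B^2\log P.\tag{14}$$

Finally, summation by parts gives

$$\sum_{r=0}^hZ_r=(h+1)Z_h+\sum_{r=0}^{h-1}(r+1)(Z_r-Z_{r+1}).\tag{15}$$

We have $\|Z_h\|^2=p$, $\|W\|^2=2m-1$, and

$$\sum_{r=0}^{h-1}(r+1)\,2^{(h-r-1)/2}\le C\sqrt{m-1}.$$

Substituting (14) and (15) into (11) and using the triangle inequality proves the first bound in (12). The second follows from (9). ∎

The first two terms in (12) are attained in order of magnitude by familiar strategies. Suppose that every receiving agent averages the agents it listens to with equal weights. A slot of range $r$ then has weight $2^r/(mP)$ at the root, and the expected sum of the squared weights is at most $2/((h+1)^2p)$. This sum is the factor by which diffusion lowers the MSD in [1, Theorem 4]. Adding up the observations of the vertices instead gives a gain of order $m$.

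### D. Proof of Theorem 1

Let $\lambda(\theta)=\cos^2(\pi\theta/2)$, which is a probability density on $[-1,1]$. For a smooth model with Fisher information $\mathcal I(\theta)$, the van Trees inequality [16] states that every estimator satisfies

$$\int\mathbb E(\hat\theta-\theta)^2\lambda(\theta)\,d\theta\ge\Big(\pi^2+\int\mathcal I(\theta)\lambda(\theta)\,d\theta\Big)^{-1}.\tag{16}$$

Apply (16) to the root for each $\omega$ and each outcome in $\mathcal E$. Then average over $\omega$ and over these outcomes, using the convexity of $x\mapsto1/x$. By (10), conditioning on $\mathcal E$ at most doubles the mean of $\mathcal I(\theta)$. Lemma 3 therefore gives

$$\sum_k\nu_k\int\mathbb E(\hat\theta_k-\theta)^2\lambda(\theta)\,d\theta\ge\frac1{C\,B\sqrt n\,\log^2n},\tag{17}$$

where $\nu$ is the law of the root given $\mathcal E$. This law does not depend on the strategy, and it is supported on agents with $n_k\ge n$. At least one of these agents satisfies (4), which proves part (a).

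For part (b), identify a sending agent by its port and label, and a vertex by its position in the tree. The words under a vertex then determine a subgraph with identifiers. An upstream-informed strategy therefore supplies rules that satisfy (R). The same argument gives an outcome in $\mathcal E$ for which the root satisfies (4). The slots and vertices of that outcome form a network in $\mathcal T$ with at most $mP+2m\le Cn\log n$ agents. ∎

## V. Long-Term Network Performance

Adaptive networks operate continually. One may ask whether the agents can remove the loss by coordinating over a long period.

Consider successive windows $t=1,2,\dots$ with fresh noise. In window $t$, the parameter $\theta_t$ is drawn from $\lambda$ independently of the past. Each agent broadcasts $B$ bits per window, remembers everything, and forms an estimate $\hat\theta_{k,t}$ at the end of the window.

**Theorem 3 (Steady-state loss).** *On the network $\mathcal U$, every such strategy leaves some agent $k$ with $n_k\ge n$ and*

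$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb E(\hat\theta_{k,t}-\theta_t)^2\ge\frac1{C\,B\sqrt n\,\log^2n}.\tag{18}$$

*Proof.* The history before window $t$ is independent of $\theta_t$ and of the current noise, so it can be included in $\omega$. Inequality (17) then holds in every window with the same weights $\nu_k$. Average it over $t$, and use the fact that $\mathcal U$ has finitely many agents. ∎

## VI. Concluding Remarks

We have shown that strong connectivity provides something that no algorithm and no knowledge of the graph can replace. For a scalar Gaussian mean and messages of polylogarithmic length, the gain that can be guaranteed to all agents drops from linear to at most the square root of the number of upstream agents, up to polylogarithmic factors. Adaptive weights and clustering, which are proposed as safeguards in [1], are among the strategies covered by this bound.

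Three questions are not settled here. The two sides of (5) differ by a factor of order $B\log^2n$, so the exact dependence on $B$ is unknown. The exponent $1/2$ is matched only within $\mathcal T$, and it may be smaller over all acyclic graphs. Finally, we do not know whether Theorem 1(a) holds on a graph of size polynomial in $n$.

## Appendix A. Total Influence on a Short Message

Let $x$ be uniform on $\{\pm1\}^{\mathcal J}$, and let $Y=F(x)$ take at most $2^B$ values, where $B\ge1$. For $H\subseteq\mathcal J$ and $j\notin H$, define

$$\alpha_j=\mathbb E\big[x_j\;\big|\;Y,\ (x_i)_{i\notin H\cup\{j\}}\big],\qquad V=\sum_{j\notin H}\alpha_j^2.\tag{19}$$

**Lemma 4 (Total influence).** *If $H$ contains each element independently with probability $1/4$, independently of $x$, then $\mathbb EV\le CB$ and $\mathbb EV^2\le CB^2$.*

*Proof.* For fixed $H$, let $\mu$ be the conditional law of $x_H$ given $Y$ and $x_{\mathcal J\setminus H}$. It is uniform on a subset of $\{\pm1\}^H$ of relative size $e^{-\Lambda}$, where $e^{-\Lambda}$ is the conditional probability of the observed value of $Y$ given $x_{\mathcal J\setminus H}$. Since $Y$ takes at most $2^B$ values, $\mathbb P(\Lambda>B\ln2+t)\le e^{-t}$ for $t\ge0$. Hence

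$$\mathbb E(1+\Lambda)^2\le CB^2.\tag{20}$$

For distinct $i,j\in H$, put $a_j=\mathbb E_\mu x_j$, $a_{ij}=\mathbb E_\mu x_ix_j$, and

$$b_{j|i}=\mathbb E_\mu[x_j\mid x_i]=\frac{a_j+a_{ij}x_i}{1+a_ix_i}.\tag{21}$$

We use three estimates, of which the second holds for each $i\in H$:

$$\sum_ja_j^2\le2\Lambda,\qquad\sum_{j\ne i}\mathbb E_\mu b_{j|i}^2\le2\Lambda,\qquad\sum_{i<j}a_{ij}^2\le e^2(1+\Lambda)^2.\tag{22}$$

The first is proved as in [14]. The relative entropy of $\mu$ with respect to the uniform law is $\Lambda$ nats, and it is at least the sum of the relative entropies of the marginals. By Pinsker's inequality, a sign with mean $a$ has relative entropy at least $a^2/2$. The second estimate follows by applying the same argument conditionally on $x_i$ and using the chain rule.

For the third estimate, let $f$ be the density of $\mu$ and let $Q=\sum_{i<j}a_{ij}x_ix_j$. Bonami's inequality [15, Ch. 9] states that $\|Q\|_q\le(q-1)\|Q\|_2$ for a polynomial of degree two and $q\ge2$, with norms taken under the uniform law. If $q'$ is the exponent conjugate to $q$, then

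$$\|Q\|_2^2=\mathbb E[fQ]\le\|f\|_{q'}\|Q\|_q\le e^{\Lambda/q}(q-1)\|Q\|_2.$$

The choice $q=2+\Lambda$ completes the proof of (22).

Next we move the index $j$ in (19) into $H$. For every set $A$ and every $j\notin A$, we have $\mathbb P(H=A)=3\,\mathbb P(H=A\cup\{j\})$. Also, $\alpha_j$ computed for $A$ equals $a_j$ computed for $A\cup\{j\}$. Therefore

$$\mathbb EV=3\,\mathbb E\sum_{j\in H}a_j^2\le6\,\mathbb E\Lambda\le CB.\tag{23}$$

Likewise, for distinct $i,j\notin A$, the variable $\alpha_j$ computed for $A$ equals $b_{j|i}$ computed for $A\cup\{i,j\}$. Since $\alpha_j^4\le\alpha_j^2$,

$$\mathbb EV^2\le\mathbb EV+9\,\mathbb E\sum_{i,j\in H,\ i\ne j}\mathbb E_\mu\big[b_{j|i}^2\,b_{i|j}^2\big].\tag{24}$$

Call an index $i$ *large* if $|a_i|>1/2$. By (22), there are at most $8\Lambda$ large indices. Using $|b_{i|j}|\le1$ and the second estimate in (22), the pairs with $i$ large contribute at most $16\Lambda^2$ to the sum in (24). The same holds for the pairs with $j$ large.

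If neither index is large, (21) gives

$$b_{j|i}^2\,b_{i|j}^2\le64\,(a_j^2+a_{ij}^2)(a_i^2+a_{ij}^2)\le64\,(a_i^2a_j^2+3a_{ij}^2).$$

By (22), these pairs contribute at most $C(1+\Lambda)^2$. Substituting into (24) and using (20) and (23) gives $\mathbb EV^2\le CB^2$. ∎

## Appendix B. Proof of Lemma 2

We may assume that $\mathcal J$ is nonempty. Write $\mathcal Y=(S,F_1,F_2,Y_1,Y_2)$.

Use independent fair coins to split $\mathcal J\setminus S$ into two sets $U$ and $H$. The elements of $\mathcal J$ then fall independently into $S$, $U$, and $H$ with probabilities $1/2$, $1/4$, and $1/4$. For each $u$, the assumptions imply that $F_u$, $g_u$, and the partition $(S,U,H)$ are mutually independent. Because the coins are independent of everything else,

$$\mathbb E[D\mid\mathcal Y]=\mathbb E\Big[2\sum_{j\in U}(g_{1j}+g_{2j})-\sum_{j\in S}g_{1j}\;\Big|\;\mathcal Y\Big].\tag{25}$$

Write $g_{uj}=\gamma_{uj}x_{uj}$, where $\gamma_{uj}=|g_{uj}|$ and $x_{uj}$ is a uniform sign independent of the magnitudes. Let $\gamma_u^*=\max_j\gamma_{uj}$. Given $F_u$ and the magnitudes, $Y_u$ is a function of the sign vector $x_u$. Let $\alpha_{uj}$ and $V_u$ be the quantities (19) for this function and the set $H$.

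For $j\notin H$, let $\mathcal G_j$ be generated by $\mathcal Y$, the partition, all magnitudes, and the signs of both agents at the indices outside $H\cup\{j\}$. We compute the conditional means of the signs at index $j$.

If $j\in U$, the unrevealed signs of the two agents are independent, and each message involves only one of the two groups. Hence

$$\mathbb E[x_{uj}\mid\mathcal G_j]=\alpha_{uj}.\tag{26}$$

If $j\in S$, the agents share the sign $z=x_{1j}=x_{2j}$, while their signs on $H$ are independent. Given $z$, the two messages are therefore independent, and by Bayes' rule the likelihood of $Y_u$ is proportional to $1+\alpha_{uj}z$. The posterior law of $z$ is thus proportional to $(1+\alpha_{1j}z)(1+\alpha_{2j}z)$. Its mean $\eta_j=\mathbb E[z\mid\mathcal G_j]\in[-1,1]$ satisfies

$$\eta_j=\alpha_{1j}+\alpha_{2j}-\eta_j\,\alpha_{1j}\alpha_{2j}.\tag{27}$$

Apply the tower property to each term of (25), and use (26) and (27). This gives

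$$\mathbb E[D\mid\mathcal Y]=\mathbb E[T_1+T_2+\Delta\mid\mathcal Y],\tag{28}$$

where

$$T_u=\sum_{j\notin H}\varepsilon_j\gamma_{uj}\alpha_{uj},\qquad\Delta=\sum_{j\in S}\gamma_{1j}\,\eta_j\,\alpha_{1j}\alpha_{2j},\tag{29}$$

and where $\varepsilon_j=2$ for $j\in U$ and $\varepsilon_j=-1$ for $j\in S$.

The numbers $\gamma_{uj}\alpha_{uj}$ are determined by $(H,F_u,g_u)$. Given these variables, the $\varepsilon_j$ with $j\notin H$ are independent, and they equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. They have mean zero and variance two, so

$$\|T_u\|^2\le2\,\mathbb E\big[(\gamma_u^*)^2V_u\big].\tag{30}$$

Since $\gamma_{1j}=\gamma_{2j}$ on $S$ and $|\eta_j|\le1$, we also have

$$|\Delta|\le\tfrac12\big(\gamma_1^*V_1+\gamma_2^*V_2\big).\tag{31}$$

Now apply Lemma 4 conditionally on $F_u$ and the magnitudes of $g_u$, and use the Gaussian maximal inequality $\mathbb E(\gamma_u^*)^2\le C\log(2+|\mathcal J|)$. We obtain

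$$\|T_u\|^2\le CB\log(2+|\mathcal J|),\qquad\|\Delta\|^2\le CB^2\log(2+|\mathcal J|).$$

Inequality (7) follows from (28), Jensen's inequality, and the triangle inequality. ∎
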